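\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\Cov}{\mathop{\bf Cov\/}}
\newcommand{\Var}{\mathop{\bf Var\/}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}

\title{Learning Deep Ferromagnetic Boltzmann Machines\\ via Disagreement Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Koehler and Moitra showed how to learn sparse ferromagnetic Boltzmann machines with one hidden layer, and asked about deeper networks. With a second hidden layer, the Markov blanket of an observed node is typically the whole observed layer. The known algorithms for such models require high temperature.

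We show that depth and low temperature can be handled together. Consider a ferromagnetic Ising model with bounded weights and external fields bounded away from zero, on a bounded-degree graph that is treelike up to a constant radius. Sparse random layered networks have this form. We learn the distribution of any $n$ observed nodes to total variation distance $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$, at every temperature and regardless of the number and placement of the latent variables. For constant error per node, the algorithm takes nearly quadratic time and logarithmically many samples.

The analysis rests on a structural theorem. The conditional expectation of a spin given any set of other spins is $\epsilon$-close on average to a polynomial of degree $\mathrm{polylog}(1/\epsilon)$. This holds even when the conditional model has long-range order for some values of the observations.
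\end{abstract}

\section{Introduction}

\subsection{Background}

A Boltzmann machine is an Ising model in which only some of the spins are observed. In a Restricted Boltzmann Machine (RBM) the hidden spins form a single layer. In a deep Boltzmann machine they form several layers, each interacting with the next. The learning problem is to recover the distribution of the observed spins from independent samples.

Bresler, Koehler and Moitra \cite{BKM} found that the signs of the interactions govern the difficulty of this problem. General RBMs of bounded degree can encode sparse parity with noise, while ferromagnetic ones can be learned in nearly quadratic time at any temperature. Their algorithm finds the Markov blanket of each observed node and then runs a regression inside it. They asked whether deeper ferromagnetic networks can be learned too. Later work allowed fields of both signs \cite{Goel} and treated RBMs under other assumptions \cite{GKK,BB}.

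Depth removes the structure on which these algorithms rely. Once the hidden nodes form a large connected set, every observed node attached to that set lies in the Markov blanket of every other. There is then no small neighborhood to find.

Latent trees can be learned in total variation \cite{CGG}. For graphs with cycles and large connected sets of hidden nodes, the algorithms we know of need weak interactions. Anandkumar and Valluvan \cite{AV} learn locally treelike models under a correlation decay condition. Moitra, Mossel and Sandon \cite{MMS} allow arbitrary hidden nodes at high temperature. In polynomial time they achieve earthmover error $\epsilon n$, and error $o(n)$ if the girth tends to infinity. They also show that learning general low-temperature models is hard if one-way functions exist. So the question raised in \cite{BKM} has the following form for undirected networks.

\begin{center}
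\emph{Can ferromagnetism replace high temperature when the network is deep?}
\end{center}

\subsection{Our Results}

We give a positive answer for locally treelike networks in a positive external field.

\begin{theorem}[Informal]\label{thm:informal-learn}
Fix a maximum degree, any upper bound on the weights, and any positive lower bound on the external fields. On graphs that are treelike up to a large enough constant radius, the distribution of any $n$ observed nodes of a ferromagnetic Ising model can be learned to total variation distance $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$.
\end{theorem}

\noindent The formal versions are Theorem~\ref{thm:learn} and Corollary~\ref{cor:tv}. The algorithm does not know the graph, and its cost does not depend on the number of hidden nodes or layers. It outputs a distribution that can be sampled and evaluated directly. The same algorithm achieves KL divergence $\epsilon n$, for fixed $\epsilon$, from $O(\log n)$ samples in time $O(n^2\log n)$.

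The condition on the graph holds whenever the girth exceeds a constant. It also holds for sparse random layered networks (Example~\ref{ex:random}). If the fields exceed $\frac12\log(\Delta-1)$, where $\Delta$ is the maximum degree, no condition on cycles is needed at any temperature (Remark~\ref{rem:strong}). To our knowledge, these are the first subexponential-time guarantees in total variation for such deep networks at low temperature.

The algorithm is polynomial regression. The work lies in showing that a good polynomial exists.

\begin{theorem}[Informal]\label{thm:informal-degree}
In the same models, for every node $i$ and every set $S$ of other nodes, $\E[\sigma_i\mid\sigma_S]$ is within $\epsilon$ in $L^1$ of a polynomial in $\sigma_S$ of degree $\mathrm{polylog}(1/\epsilon)$.
\end{theorem}

\noindent This is Theorem~\ref{thm:degree}. To see the difficulty, note that a positive field makes pairwise covariances decay exponentially. It follows that $\E[\sigma_i\mid\sigma_S]$ is close to a function of the spins within distance $O(\log(1/\epsilon))$ of $i$. On an expander there are $\mathrm{poly}(1/\epsilon)$ such spins. Learning in total variation calls for $\epsilon<1/n$, so this observation alone gives nothing.

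Nor can we argue separately for each value of $\sigma_S$. Conditioning creates fields of both signs. The concavity of magnetization used in \cite{BKM} then fails, and approximate counting for ferromagnets with such fields is \#BIS-hard in general \cite{GJ}. Spatial mixing fails as well. On a $\Delta$-regular tree with $(\Delta-1)\tanh J>1$ and a weak field, changing a distant sphere from all plus to all minus shifts the magnetization of the root by a constant. Recent low-degree approximation theorems for graphical models \cite{CGMV,FYYZ} use high-temperature properties, such as a Poincar\'e inequality under every pinning, and do not cover this regime.

Our proof uses the fact that $\sigma_S$ is drawn from the model. It has two main steps.

The first is a comparison inequality (Lemma~\ref{lem:threads}). Take several copies of the model that share some of their spins, with the shared spins chosen adaptively. We show that these copies are not much more likely than independent copies to disagree along a given family of separated paths. This reduces estimates for the conditional model to estimates for the original one, where the fields are positive.

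The second is an expansion of the conditional expectation (Section~\ref{sec:degree}). We approximate the model by a neighborhood with plus boundary conditions. The error is an expectation involving a disagreement path that leaves the neighborhood. We enlarge the neighborhood around the end of that path and expand the error in the same way. After $k$ rounds each term depends on $\mathrm{poly}(k)$ spins, while the remainder requires disagreements at $k$ distant places and is exponentially small in $k$.

Several ingredients come from earlier work. Disagreement percolation goes back to van den Berg \cite{vdB}. The two-copy cluster representation we use is due to Chayes, Machta and Redner \cite{CMR}; see also \cite{AHP}. Fern\'andez and Pfister \cite{FP} used monotonicity and plus boundary conditions to study conditional probabilities of marginals of ferromagnets. The recursion in our expansion is related to the local sampler of Anand and Jerrum \cite{AJ}, which assumes strong spatial mixing.

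\subsection{Further Discussion}

We do not settle the question for all deep ferromagnets, and three restrictions remain.

First, we were unable to remove the treelike condition when the field is weak. It is used once, in Lemma~\ref{lem:weights}, to take a union bound over paths of constant length. We conjecture that Theorem~\ref{thm:informal-degree} holds on all bounded-degree graphs.

Second, our fields must be strictly positive. The shallow results of \cite{BKM} allow zero field and short cycles, so they are not special cases of ours.

Third, the running time for total variation is quasi-polynomial, with an exponent that we have not tried to optimize. We do not know whether polynomial time is possible.

\section{Preliminaries}

Let $G=(V,E)$ be a finite graph of maximum degree at most $\Delta$, where $\Delta\ge2$. Write $N_r(A)$ for the set of nodes within distance $r$ of $A$, so that $|N_r(A)|\le|A|\Delta^{r+1}$. An \emph{$\ell$-path} is a self-avoiding path with $\ell$ edges. We identify a path with its set of nodes when convenient.

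\begin{definition}
Let $\beta\ge h>0$. A \emph{$(\Delta,\beta,h)$-ferromagnet} is a distribution
\[
\mu(\sigma)=\frac1Z\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}h_v\sigma_v\Big),\qquad\sigma\in\{\pm1\}^V,
\]
with $J_{uv}\ge0$ on every edge, and $h_v\ge h$ and $h_v+\sum_uJ_{uv}\le\beta$ at every node. The learner sees samples of $X=\sigma_{[n]}$, where $[n]\subseteq V$ is an arbitrary set of \emph{observed} nodes.
\end{definition}

We fix $\Delta,\beta,h$ and say simply \emph{ferromagnet}. The class is closed under deleting edges or nodes. It is also closed under fixing a spin to $+1$, which turns the edges at that node into fields. After such operations we still measure distances in $G$, regarding a missing edge as one of weight zero.

\begin{definition}
$G$ is \emph{$(\ell,\kappa)$-treelike} if any two nodes are joined by at most $e^{\kappa\ell}$ $\ell$-paths.
\end{definition}

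We will need this for a single constant $\ell$. It holds for every $\kappa\ge 0$ if the girth exceeds $2\ell$.

\begin{example}[Random deep networks]\label{ex:random}
Take $t$ layers of width $n$, and join each pair of consecutive layers by $\lfloor\Delta/2\rfloor$ independent random perfect matchings, merging parallel edges. If three $\ell$-paths have the same endpoints, their union is a connected graph with at most $3\ell$ edges and more edges than nodes. The expected number of such subgraphs is $O_{\Delta,\ell}(t/n)$. So if $t=o(n)$ and $e^{\kappa\ell}\ge2$, the network is $(\ell,\kappa)$-treelike with high probability. The weights may be chosen after seeing the graph.
\end{example}

We write $+_A$ and $-_A$ for the events that all spins in $A$ are $+1$, respectively $-1$. A \emph{pinning} $\xi$ is an assignment of spins to some of the nodes. For $\Lambda\subseteq V$, let $\mu^\Lambda_\xi$ be the law of $\sigma_\Lambda$ given that all spins outside $\Lambda$ are $+1$ and that $\sigma$ agrees with $\xi$ inside $\Lambda$. The values of $\xi$ outside $\Lambda$ are ignored. We omit $\Lambda$ when it is $V$, and $\xi$ when it is empty. Under each of these measures, an unpinned spin takes either value with probability at least $1/B$, where $B=1+e^{2\beta}$.

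We use the following classical inequalities.

\begin{theorem}[FKG inequality, \cite{FKG}]
In an Ising model with nonnegative interactions and arbitrary fields, any two increasing functions have nonnegative covariance.
\end{theorem}

This applies to every $\mu^\Lambda_\xi$. A standard consequence is that the $\mu^\Lambda_\xi$-probability of an increasing event on $\Lambda$ is nondecreasing in the values of $\xi$, and does not increase when $\Lambda$ is enlarged. We refer to these facts as \emph{monotonicity}.

\begin{theorem}[Griffiths and GHS inequalities, \cite{Griffiths,GHS}]
In an Ising model with nonnegative interactions and fields, $\E[\sigma_u]$ is nonnegative and is nondecreasing in every interaction and field. Moreover $\partial_{h_v}\partial_{h_w}\E[\sigma_u]\le0$ for all $u,v,w$.
\end{theorem}

In particular, $\E[\sigma_u]$ is concave along any line on which all fields are nondecreasing.

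The letter $C$ denotes a large constant that may change from line to line. In Sections~\ref{sec:influence} and~\ref{sec:paths} it depends only on $\Delta,\beta,h$. After that it may also depend on $\ell$.

\section{Influence in a Positive Field}\label{sec:influence}

The results of this section hold on every graph of bounded degree. Exponential decay of correlations in a nonzero field is classical \cite{PL}. We derive the form we need from the GHS inequality.

\begin{lemma}\label{lem:decay}
There is $\theta=\theta(\Delta,\beta,h)\in(0,1)$ such that the following hold for all $r\ge0$.
\begin{enumerate}
\item[(1)] In every ferromagnet and for every node $u$, $\sum_{v\notin N_r(u)}\Cov(\sigma_u,\sigma_v)\le\theta^r/h$.
\item[(2)] Suppose two ferromagnets $\nu,\nu'$ have the same fields on $N_r(A)$ and the same interactions on all edges meeting $N_r(A)$. Then $|\log\nu(+_A)-\log\nu'(+_A)|\le|A|\theta^r$.
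\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, consider the model induced on $N_r(u)$ with an extra field $s\sum_{w\notin N_r(u)}J_{vw}$ at each node $v$. Let $m_r(s)$ be the mean of $\sigma_u$ in this model. The function $m_r$ is nondecreasing and concave. We also have $m_r(0)\le\E[\sigma_u]\le m_r(1)$ and $m_{r+1}(1)\le m_r(1)$.

We claim that $m_{r+1}(0)\ge m_r(c)$ for $c=\tanh(h/\Delta)\tanh(\beta)/\beta$. Start from the model induced on $N_{r+1}(u)$ and delete the edges between nodes at distance $r+1$ from $u$. Replace each such node $w$ by one leaf for each of its neighbors in $N_r(u)$, and give each leaf the field $h/\Delta$. By the Griffiths inequality this does not increase the mean of $\sigma_u$, since $w$ is recovered by raising the fields and joining its leaves with infinitely strong edges. Summing out the leaf attached to $v$ adds to $h_v$ the amount
\[
\tanh^{-1}\big(\tanh(J_{vw})\tanh(h/\Delta)\big)\ge cJ_{vw}.
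\]
This proves the claim. By concavity,
\[
m_{r+1}(1)-m_{r+1}(0)\le m_r(1)-m_r(c)\le(1-c)\big(m_r(1)-m_r(0)\big).
\]
Hence $m_r(1)-m_r(0)\le\theta^r$ with $\theta=1-c$.

For (1), let $g(s)$ be the mean of $\sigma_u$ when all fields outside $N_r(u)$ are multiplied by $s$. It is concave, so
\[
\sum_{v\notin N_r(u)}h_v\Cov(\sigma_u,\sigma_v)=g'(1)\le g(1)-g(0)\le m_r(1)-m_r(0)\le\theta^r.
\]
The covariances are nonnegative, and (1) follows.

For (2), fix the spins of $A$ to $+1$ one at a time. When we reach a node $u$, the two conditional models are ferromagnets with the same function $m_r$. Their probabilities of $\sigma_u=+1$ therefore differ by at most $\theta^r/2$. Both are at least $1/2$, so their logarithms differ by at most $\theta^r$.
\end{proof}

We also need a counterpart of (2) for minus spins. The last argument does not apply, because fixing a spin to $-1$ creates negative fields. Instead we remove whole clusters of minus spins, which leaves a ferromagnet behind.

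\begin{lemma}\label{lem:minus}
For every ferromagnet $\mu$, every set $\Gamma\subseteq V$ and every $r\ge1$,
\[
\mu(-_\Gamma)\le e^{C|\Gamma|/r}\,\mu^{N_r(\Gamma)}(-_\Gamma).
\]
\end{lemma}

\begin{proof}
We use the Edwards--Sokal coupling \cite{ES}. Given $\sigma$, independently place a bond on each edge $uv$ with $\sigma_u=\sigma_v$ with probability $1-e^{-2J_{uv}}$. Up to normalization, an edge then contributes $e^{-2J_{uv}}$ to the joint weight if it has no bond, and $(1-e^{-2J_{uv}})\bone[\sigma_u=\sigma_v]$ if it has one. Let $\cC$ be the union of the bond components that meet $\Gamma$.

On the event $-_\Gamma$ all spins of $\cC$ are $-1$. Flipping them is an injective operation that multiplies the weight by at least $e^{2h|\cC|}$. Therefore
\begin{equation}\label{eq:peierls}
\mu(-_\Gamma)\,\E\big[e^{2h|\cC|}\,\big|\,-_\Gamma\big]\le1.
\end{equation}
Since $\mu(-_\Gamma)\ge B^{-|\Gamma|}$, Jensen's inequality gives $\E[\,|\cC|\mid-_\Gamma]\le C|\Gamma|$. Given $\cC$ and $-_\Gamma$, the other spins follow the model with $\cC$ deleted.

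For $1\le s\le r$, define a ferromagnet $\nu_s$ as follows. For each edge $vw$ with $v\in N_s(\Gamma)$ and $w\notin N_s(\Gamma)$, delete the edge and add $J_{vw}$ to $h_v$. The marginal of $\nu_s$ on $N_s(\Gamma)$ is $\mu^{N_s(\Gamma)}$. The ratio of the unnormalized weights of $\nu_s$ and $\mu$ is $F_s=\prod_{vw}e^{J_{vw}\sigma_v(1-\sigma_w)}$, where the product is over the deleted edges. Thus
\begin{equation}\label{eq:tilt}
\frac{\mu^{N_s(\Gamma)}(-_\Gamma)}{\mu(-_\Gamma)}=\frac{\E[F_s\mid-_\Gamma]}{\E[F_s]}.
\end{equation}

Let $Z(A)$ and $Z_s(A)$ be the partition functions of $\mu$ and $\nu_s$ with the set $A$ deleted, and put $t_s(v)=|\mathrm{dist}(v,\Gamma)-s|$. Bounding the factors of $F_s$ that touch $\cC$, we get
\[
\E[F_s]=\frac{Z_s(\emptyset)}{Z(\emptyset)},\qquad
\E[F_s\mid\cC,-_\Gamma]\ge e^{-2\beta|\{v\in\cC\,:\,t_s(v)\le1\}|}\,\frac{Z_s(\cC)}{Z(\cC)}.
\]

To compare these, delete the nodes of $\cC$ one at a time from both models. Deleting $v$ divides a partition function by the mean of $2\cosh(h_v+\sum_wJ_{vw}\sigma_w)$ in the model that remains. This function lies in $[2,2\cosh\beta]$. It is a linear combination, with bounded coefficients, of the indicators of $+_A$ for sets $A$ of neighbors of $v$. If $t_s(v)\ge3$, it is the same function in both models, and Lemma~\ref{lem:decay}(2) applies to each such $A$ with radius $t_s(v)-3$. So in all cases the logarithms of the two means differ by at most $C\theta^{t_s(v)}$. It follows that
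\[
\log\frac{\E[F_s\mid\cC,-_\Gamma]}{\E[F_s]}\ge-C\sum_{v\in\cC}\theta^{t_s(v)}.
\]

Apply Jensen's inequality in \eqref{eq:tilt} and sum over $s$. Since $\sum_s\theta^{t_s(v)}\le C$ for every $v$,
\[
\sum_{s=1}^r\log\frac{\mu^{N_s(\Gamma)}(-_\Gamma)}{\mu(-_\Gamma)}\ge-C\,\E[\,|\cC|\mid-_\Gamma]\ge-C|\Gamma|.
\]
By monotonicity the term with $s=r$ is the largest, which proves the lemma.
\end{proof}

\section{Disagreement Between Dependent Copies}\label{sec:paths}

\subsection{Disagreement Clusters}

Let $\sigma\sim\mu_\xi$ and $\sigma'\sim\mu^\Lambda_\xi$ be independent. Independently mark each edge $e$ as \emph{live} with probability $p_e=1-e^{-4J_e}$. An edge $uw$ inside $\Lambda$ is \emph{open} if it is live and $\sigma_u=\sigma_w=-\sigma'_u=-\sigma'_w$. The \emph{cluster} $D(v)$ of a node $v\in\Lambda$ is empty if $\sigma_v=\sigma'_v$. Otherwise it is the set of nodes joined to $v$ by open paths, including $v$. For a path $\gamma$ we write $p(\gamma)=\prod_{e\in\gamma}p_e$.

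The next lemma is the swapping symmetry of \cite{CMR}, in the two forms that we use.

\begin{lemma}\label{lem:swap}
\begin{enumerate}
\item[(1)] If $v\in\Lambda$ and $N_1(A)\subseteq\Lambda$, then
\[
\mu_\xi(\sigma_v=1)-\mu^\Lambda_\xi(\sigma_v=1)=\E\big[\sigma_v\,\bone[D(v)\not\subseteq A]\big].
\]
\item[(2)] For every path $\gamma$ from $u$ to $v$, we have $p(\gamma)\,\mu(+_\gamma)\,\mu(-_\gamma)\le\Cov_\mu(\sigma_u,\sigma_v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the joint weight of $\sigma$, $\sigma'$ and the set of open edges. Call a node $u$ disagreeing if $\sigma_u\ne\sigma'_u$. The field at a disagreeing node contributes the factor $1$. So does an edge inside $\Lambda$ with exactly one disagreeing endpoint. An edge $uw$ with two disagreeing endpoints contributes $e^{-2J_{uw}}$ if it is not open, and $(e^{2J_{uw}}-e^{-2J_{uw}})\bone[\sigma_u=\sigma_w]$ if it is open. Pinned nodes in $\Lambda$ never disagree. Hence, on the event $N_1(D(v))\subseteq\Lambda$, exchanging $\sigma$ and $\sigma'$ on $D(v)$ while keeping the open edges is a measure-preserving involution.

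The left side of (1) equals $\E[\sigma_v\bone[D(v)\ne\emptyset]]$. The involution cancels the contribution of the event $D(v)\subseteq A$.

For (2), take $\Lambda=V$ and $\xi$ empty. The involution gives
\[
\Cov(\sigma_u,\sigma_v)=\tfrac12\E[(\sigma_u-\sigma'_u)(\sigma_v-\sigma'_v)]=2\Pr[u\in D(v)].
\]
We have $u\in D(v)$ whenever $\gamma$ is live, $\sigma$ is $+1$ on $\gamma$, and $\sigma'$ is $-1$ on $\gamma$.
\end{proof}

\subsection{A Comparison with Independent Copies}

Our expansion will involve many partial samples, which share the observed spins and some of the hidden ones. The following definition captures how they are generated.

\begin{definition}
A \emph{branching sampler of range $\rho$} has finitely many \emph{threads}, each holding a pinning. The threads are partitioned into \emph{groups}, and threads in one group hold the same pinning. At the start there is one group, with the empty pinning. The sampler makes a bounded number of moves, each chosen by an arbitrary randomized rule that may depend on the past. There are two kinds of move.
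\begin{enumerate}
\item[(1)] \emph{Split} a group into smaller groups.
\item[(2)] \emph{Extend} a group with pinning $\xi$. Choose a node $v$ not pinned by $\xi$ and a set $\Lambda\supseteq N_\rho(v)$. Draw $\sigma_v$ from $\mu^\Lambda_\xi$ with fresh randomness, and add it to the pinning of the group.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:threads}
There is $C_1=C_1(\Delta,\beta,h)$ such that the following holds for all $\ell,r\ge1$. Let $\gamma_1,\dots,\gamma_m$ be $\ell$-paths at pairwise distance greater than $2r+1$. In a branching sampler of range $\ell+2r$, fix two threads $t_j^+$ and $t_j^-$ for each $j$. The probability that, for every $j$, thread $t_j^+$ ends with $+1$ on all of $\gamma_j$ and thread $t_j^-$ ends with $-1$ on all of $\gamma_j$ is at most
\[
\prod_{j=1}^m e^{C_1\ell/r}\,\mu(+_{\gamma_j})\,\mu(-_{\gamma_j}).
\]
\end{lemma}

\begin{proof}
For a group $I$ with pinning $\xi$, let $\Gamma_I$ be the union of the paths $\gamma_j$ with $t_j^-\in I$, and set
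\[
U_I=\prod_{j\,:\,t_j^+\in I}\mu_\xi^{N_r(\gamma_j)}(+_{\gamma_j}),\qquad L_I=\mu_\xi(-_{\Gamma_I}).
\]
We show that $\Pi=\prod_IU_IL_I$ is a supermartingale.

Suppose a group splits. The product of the $U_I$ is unchanged. The product of the $L_I$ does not increase, by the FKG inequality for $\mu_\xi$.

Suppose instead that $I$ is extended at $v$, and let $\pi=\mu^\Lambda_\xi(\sigma_v=1)$. Write $U'$ and $L'$ for the new values of $U_I$ and $L_I$. By monotonicity, $U'$ is a nondecreasing function of the new spin and $L'$ is a nonincreasing one. Conditionally on the past, we therefore have $\E[U'L']\le\E[U']\E[L']$.

The old value $L_I$ is the mean of $L'$ when the new spin is $+1$ with probability $\mu_\xi(\sigma_v=1)$. This probability is at most $\pi$, so $\E[L']\le L_I$.

The node $v$ lies in at most one of the sets $N_r(\gamma_j)$. If none of the sets appearing in $U_I$ contains $v$, then $U'=U_I$. Otherwise $v\in N_r(\gamma_j)$ for one such $j$, and $U_I$ is the mean of $U'$ when the new spin is $+1$ with probability $\mu^{N_r(\gamma_j)}_\xi(\sigma_v=1)$. This probability is at least $\pi$, because $N_r(\gamma_j)\subseteq N_{\ell+2r}(v)\subseteq\Lambda$. In both cases $\E[U']\le U_I$. Thus $\Pi$ is a supermartingale.

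On the event in the statement, the final value of $\Pi$ is $1$. So the probability of that event is at most the initial value
\[
\mu(-_\Gamma)\prod_j\mu^{N_r(\gamma_j)}(+_{\gamma_j}),\qquad\Gamma=\bigcup_j\gamma_j.
\]
By Lemma~\ref{lem:decay}(2), $\mu^{N_r(\gamma_j)}(+_{\gamma_j})\le e^{(\ell+1)\theta^{r-1}}\mu(+_{\gamma_j})$, and $\theta^{r-1}\le C/r$. The sets $N_r(\gamma_j)$ are disjoint and no edge joins two of them. Lemma~\ref{lem:minus} and monotonicity therefore give
\[
\mu(-_\Gamma)\le e^{C|\Gamma|/r}\prod_j\mu^{N_r(\gamma_j)}(-_{\gamma_j})\le e^{C|\Gamma|/r}\prod_j\mu(-_{\gamma_j}).
\]
Since $|\Gamma|\le2\ell m$, the lemma follows.
\end{proof}

\subsection{Summing over Paths}

We now choose the constants. The order matters: the separation $r$ is fixed first, and the path length $\ell$ is much larger.

\begin{lemma}\label{lem:weights}
There are $\kappa>0$ and integers $r\ge C_1/\kappa$ and $\ell_0$, depending only on $\Delta,\beta,h$, with the following property. Let $\ell\ge\ell_0$ and let $G$ be $(\ell,\kappa)$-treelike. For a ferromagnet on $G$ define
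\[
w(\gamma)=e^{\kappa\ell}p(\gamma)\mu(+_\gamma)\mu(-_\gamma),\qquad
W=\max_{u}\sum_{\ell\text{-paths }\gamma\text{ from }u}w(\gamma),\qquad
K=(\ell+1)\Delta^{2r+3}.
\]
Then $KW\le1/6$.
\end{lemma}

\begin{proof}
Let $p_*=1-e^{-4\beta}$. By Lemma~\ref{lem:swap}(2), every $\ell$-path from $u$ to $v$ satisfies
\[
p(\gamma)\mu(+_\gamma)\mu(-_\gamma)\le\min\{p_*^\ell,\Cov(\sigma_u,\sigma_v)\}.
\]
By Lemma~\ref{lem:decay}(1), the sum of the right side over $v$ is at most $\Delta^{t+1}p_*^\ell+\theta^t/h$ for every $t\ge 0$. Take $t=\lfloor\ell\log(1/p_*)/(2\log\Delta)\rfloor$. The bound is then at most $Ce^{-3\kappa\ell}$ for some $\kappa=\kappa(\Delta,\beta,h)>0$. Set $r=\lceil C_1/\kappa\rceil$.

At most $e^{\kappa\ell}$ of the paths end at any given $v$, so $W\le Ce^{-\kappa\ell}$. Since $K$ grows only linearly in $\ell$, we have $KW\le1/6$ for all large $\ell$.
\end{proof}

For the rest of the paper, $\kappa$, $r$ and $\ell_0$ are these constants, $\ell\ge\ell_0$ is fixed, and
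\[
d=2r+1,\qquad\rho=\ell+2r.
\]
Note that $|N_{d+1}(\gamma)|\le K$ for every $\ell$-path $\gamma$.

\section{Conditional Expectations Have Low Degree}\label{sec:degree}

For a multilinear polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

\begin{theorem}\label{thm:degree}
Let $\mu$ be a $(\Delta,\beta,h)$-ferromagnet on an $(\ell,\kappa)$-treelike graph, with $\ell\ge\ell_0$. There is $C=C(\Delta,\beta,h,\ell)$ such that for every $S\subseteq V$, every $i\notin S$ and every integer $k\ge2$, some polynomial $P$ satisfies
\[
\deg P\le k^C,\qquad\|P\|_1\le\exp(k^C),\qquad
\E_{\sigma\sim\mu}\big|\E[\sigma_i\mid\sigma_S]-P(\sigma_S)\big|\le2^{-k}.
\]
\end{theorem}

Fix $S$, $i$ and $k$. Put $s=k^2$ and $q=1+\Delta ks$. Let $R$ be an integer of order $\log k$, to be chosen at the end of the section. The procedures defined below know the model. They are used only to construct $P$, and the learner never runs them.

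\subsection{An Expansion into Local Terms}

A \emph{test} is a randomized procedure that is given $x\in\{\pm1\}^S$, queries spins one at a time, and outputs a real number. Its \emph{pinning} at any moment consists of $x$ and the answers it has received. It never queries a node that is already in its pinning, and looks up the value instead.

Suppose each query $v$ of a test $T$ is answered by drawing $\sigma_v$ from $\mu^\Lambda_\xi$, where $\xi$ is the current pinning of $T$. We then say that $T$ is \emph{answered from $\mu^\Lambda$}, and we write $\val{T}^\Lambda(x)$ for its expected output. We abbreviate $\val{T}^V$ to $\val{T}$.

We define a tree of tests. A test $T$ of \emph{order} $j$ has \emph{centers} $a_0,\dots,a_j$, and we set
\[
A(T)=N_R(\{a_0,\dots,a_j\}),\qquad\Lambda(T)=N_{\rho+1}(A(T)).
\]
The only test of order $0$ is $T_0$. It has center $a_0=i$, queries $i$, and outputs the answer. Thus $\val{T_0}(x)=\E[\sigma_i\mid\sigma_S=x]$.

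A test $T$ of order $j<k$ has a child $T[t,a]$ for each $t\in\{1,\dots,q\}$ and each $a\in N_1(A(T))\setminus A(T)$. The child has order $j+1$, and its centers are those of $T$ together with $a_{j+1}=a$. Writing $A=A(T)$ and $\Lambda=\Lambda(T)$, it acts as follows.

\begin{enumerate}
\item[(1)] Run $T$, passing on its first $t-1$ queries and returning the answers to it. If $T$ halts without making a $t$-th query, output $0$. Otherwise suspend $T$ at that query. Let $v$ be the queried node and $\xi$ the current pinning.

\item[(2)] Run a \emph{probe} with root $v$, which explores the cluster $D(v)$. The values of $\sigma$ come from new queries. The values of $\sigma'\sim\mu^\Lambda_\xi$ are generated internally, one at a time, and the live marks are fresh. The probe examines $v$, and then examines neighbors of the cluster nodes found so far, finding one node at a time. It stops as soon as one of three things happens:
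\begin{itemize}
\item it finds a cluster node outside $A$, possibly $v$ itself, and then it \emph{exits} at that node;
\item it has found $s$ cluster nodes, all in $A$, and then it \emph{overflows};
\item the cluster is exhausted.
\end{itemize}
Unless the probe exits at $a$, output $0$. Otherwise let $\zeta=\sigma_v$.

\item[(3)] Resume $T$ from the pinning $\xi$, telling it nothing about step (2). Answer its $t$-th and later queries internally from $\mu^\Lambda$. If the $t$-th answer is $b$ and $T$ outputs $y$, output $\zeta\,b\,y/\mu^\Lambda_\xi(\sigma_v=b)$.
\end{enumerate}

Four properties of a test $T$ of order $j$ follow by induction. It makes at most $1+j\Delta s\le q$ queries, all in $N_1(A(T))$. Its output is at most $B^j$ in absolute value. Its centers are at pairwise distance greater than $R$. Finally, $\val{T}^{\Lambda(T)}(x)$ depends only on the coordinates of $x$ in $\Lambda(T)$.

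For $j\ge1$, let $\mathrm{ov}_T(x)$ be the probability that the probe in step (2) of $T$ overflows when $T$ is answered from $\mu$.

\begin{lemma}\label{lem:identity}
For every test $T$ of order less than $k$ and every $x$,
\[
\Big|\val{T}-\val{T}^{\Lambda(T)}-\sum_{t,a}\val{T[t,a]}\Big|\le2B^k\sum_{t,a}\mathrm{ov}_{T[t,a]}.
\]
\end{lemma}

\begin{proof}
Let $H_t$ be the expected output of $T$ when its first $t$ queries are answered from $\mu$ and the rest from $\mu^\Lambda$. Then $H_0=\val{T}^\Lambda$ and $H_q=\val{T}$.

Run step (1) with answers from $\mu$. Given the state of $T$ at its $t$-th query, let $y_\pm$ be its expected output if that query is answered by $\pm1$ and the later ones from $\mu^\Lambda$. By Lemma~\ref{lem:swap}(1),
\[
H_t-H_{t-1}=\E\Big[\big(\mu_\xi(\sigma_v=1)-\mu^\Lambda_\xi(\sigma_v=1)\big)(y_+-y_-)\Big]
=\E\Big[\sigma_v\,\bone[D(v)\not\subseteq A]\,(y_+-y_-)\Big].
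\]
Runs with no $t$-th query contribute zero to these expectations.

Now consider $T[t,a]$ answered from $\mu$. Given its state after step (1), steps (2) and (3) are independent. The queries in step (2) read a sample of $\mu_\xi$, and the mean of $by/\mu^\Lambda_\xi(\sigma_v=b)$ in step (3) is $y_+-y_-$. Hence
\[
\sum_a\val{T[t,a]}=\E\Big[\sigma_v\,\bone[\text{the probe exits}]\,(y_+-y_-)\Big].
\]
The two indicators differ only if $D(v)\not\subseteq A$ and the probe overflows. This requires $N_1(A)\ne A$, so its probability is at most $\sum_a\mathrm{ov}_{T[t,a]}$. Now use $|y_+-y_-|\le2B^k$ and sum over $t$.
\end{proof}

\subsection{Bounding the Remainder}

In this subsection, a \emph{run} of a test $T$ means drawing $x$ from the marginal of $\mu$ on $S$ and then answering $T$ from $\mu$. Let $T_0,T_1,\dots,T_j=T$ be the chain of tests leading to $T$. \emph{Probe $l$} is the probe in step (2) of $T_l$.

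A \emph{piece} is an $\ell$-path $\gamma$ together with a label $(l,\zeta)\in\{1,\dots,j\}\times\{\pm1\}$. It is \emph{realized} in a run if its edges are live for probe $l$, and that probe observes $\sigma=\zeta$ and $\sigma'=-\zeta$ at all of its nodes. Every open $\ell$-path found by a probe gives a realized piece.

\begin{lemma}\label{lem:realized}
Fix a test $T$ and pieces $\gamma_1,\dots,\gamma_m$ at pairwise distance greater than $d$. The probability that all of them are realized in a run of $T$ is at most $w(\gamma_1)\cdots w(\gamma_m)$.
\end{lemma}

\begin{proof}
Draw the live marks of all the probes in advance. The required edges are live with probability $p(\gamma_1)\cdots p(\gamma_m)$. Condition on the marks. By Lemma~\ref{lem:threads} and $C_1/r\le\kappa$, it suffices to describe the run as a branching sampler of range $\rho$ in which the values of $\sigma$ and $\sigma'$ seen by each probe are held by two fixed threads.

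We use threads $0,\dots,j$ and $1',\dots,j'$. Thread $l$ holds the pinning of $T_l$. Thread $l'$ copies thread $l$ until probe $l$ starts, and afterwards records the values of $\sigma'$ generated by that probe. As long as $T_l$ has not begun step (2), link thread $l$ to threads $l-1$ and $l'$. The groups are the connected components under these links. Initially there is one group, and drawing $x$ extends it on $S$ with $\Lambda=V$. The start of a probe removes two links, which is a split.

Every query originates in $T_0$ or in a probe, so it originates at the lowest unprimed thread of a group. It is answered in one of two ways. Either it is passed all the way out of $T_j$ and answered from $\mu$, or it is a query of some $T_{l-1}$ that $T_l$ answers in step (3) from $\mu^{\Lambda(T_{l-1})}$. In both cases the answer is drawn using the pinning of the highest unprimed thread in the group, and is then passed down through the whole group. So it is an extension of that group. Generating a value of $\sigma'$ in probe $l$ extends the group $\{l'\}$, again with $\Lambda=\Lambda(T_{l-1})$.

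Whenever $\Lambda(T_{l-1})$ is used at a node $v$, we have $v\in N_1(A(T_{l-1}))$. Hence $N_\rho(v)\subseteq\Lambda(T_{l-1})$, as required.
\end{proof}

We first apply this to show that probes rarely overflow.

\begin{lemma}\label{lem:overflow}
For every test $T$ of order between $1$ and $k$, $\ \E[\mathrm{ov}_T(\sigma_S)]\le Ck\Delta^R\,2^{-s/C}$.
\end{lemma}

\begin{proof}
There are at most $k\Delta^{R+2}$ possible roots $v$ for the probe, and two possible values of $\sigma_v$. Fix both, which fixes the label of the pieces below. Suppose the probe overflows, and let $D$ be the set of $s$ nodes it found.

Start with $Y=\{v\}$. While some $z\in D$ has distance greater than $d+\ell$ from $Y$, take an open self-avoiding path in $D$ from $v$ to $z$. After its last visit to $N_d(Y)$ it has at least $\ell+1$ more nodes. The next $\ell+1$ nodes form a realized piece, which we add to $Y$. The pieces obtained are at pairwise distance greater than $d$. At the end $D\subseteq N_{d+\ell}(Y)$, so there are at least $m=\lceil s/C\rceil-1$ of them. Keep the first $m$.

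Each piece starts within distance $d+1$ of $v$ or of an earlier piece, which we call its parent. A parent offers at most $K$ starting nodes, and different children use different ones. The family is therefore described by a rooted subtree of the infinite $K$-ary tree with $m$ non-root vertices, and a choice at each such vertex of an $\ell$-path from a starting node determined by the earlier choices. The number of such subtrees is $\frac1{m+1}\binom{K(m+1)}{m}\le(eK)^m$. By Lemmas~\ref{lem:realized} and~\ref{lem:weights}, the probability that some such family is realized is at most $(eKW)^m\le2^{-m}$.
\end{proof}

The next lemma is the reason the expansion converges. Several probes may use the same disagreement path, so we cannot simply multiply their exit probabilities. But the centers are far apart, and together the probes must connect all of them.

\begin{lemma}\label{lem:survival}
Let $\lambda=d+2\ell$ and suppose $R\ge12\lambda$. Then
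\[
\sum_{T\text{ of order }k}\Pr[\text{a run of $T$ has nonzero output}]\le\big(Cq^5\,2^{-R/(4\lambda)}\big)^k,
\]
where $C$ does not depend on $R$ or $k$.
\end{lemma}

\begin{proof}
Suppose the output is nonzero. Then for each $l\in\{1,\dots,k\}$, probe $l$ was run and exited at $a_l$. Let $v_l$ be its root and $D_l$ the set of cluster nodes it found. The root $v_l$ is a query of $T_{l-1}$, and that query originated in $T_0$ or in a probe of smaller index. So either $v_l=i$, or $v_l$ is within distance $1$ of a node $u_l\in D_{l^*}$ for some $l^*<l$.

\emph{Building a skeleton.} A skeleton consists of pieces and of single nodes called \emph{joints}. Let $Y$ be the union of its members. Initially it has only the joint $i$. To \emph{absorb} an open self-avoiding path $(z_0,\dots,z_g)$ of one probe, with $z_0\in N_d(Y)$, repeat the following. Let $z_f$ be the last node of the path in $N_d(Y)$. If $g\ge f+\ell+1$, add the piece $(z_{f+1},\dots,z_{f+\ell+1})$. Otherwise add $z_g$ as a joint and stop.

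The pieces added in one absorption are realized and have the same label. Each is at distance greater than $d$ from everything added before it. The first starts within distance $d+1$ of the old set $Y$. Each later one starts within distance $d+1$ of the piece just before it, because the rest of the path avoids the $d$-neighborhood of all older members. For the same reason, the new joint is within distance $d+\ell$ of the last piece, or of the old $Y$ if no piece was added.

For $l=1,\dots,k$ in turn, we absorb two paths. The first goes from $v_{l^*}$ to $u_l$ in $D_{l^*}$; if $v_l=i$, we use the one-node path $(i)$ instead. The second goes from $v_l$ to $a_l$ in $D_l$. Each of these paths starts within distance $1$ of an existing joint. The final skeleton has $2k+1$ joints, counted with repetition, and they include $a_0,\dots,a_k$. Also $|Y|\le1+ks\le q$.

\emph{The skeleton has many pieces.} Call two members adjacent if they are within distance $d+\ell$. This makes the skeleton connected. For a center $a$, follow a chain of distinct adjacent members from $a$ to another center. The distance from $a$ grows by at most $\lambda$ at each step and eventually exceeds $R$. So at least $(R/2-\ell)/\lambda$ members are at distance less than $R/2-\ell$ from $a$. No member is counted for two centers. The number $m$ of pieces therefore satisfies
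\[
m\ge(k+1)\frac{R/2-\ell}{\lambda}-(2k+1)\ge\frac{kR}{4\lambda}.
\]

\emph{Summing over skeletons.} Record a skeleton by listing the pieces and the joint added in each of the $2k$ absorptions. This record determines the centers. Together with the $k$ query indices in $\{1,\dots,q\}$, it determines the test $T$. By Lemma~\ref{lem:realized}, the sum in the statement is at most
\[
q^k\sum_{\text{records}}\ \prod_{\text{pieces }\gamma}w(\gamma)
\ \le\ q^k\,2^{-kR/(4\lambda)}\sum_{\text{records}}\ \prod_{\text{pieces }\gamma}2w(\gamma),
\]
where both sums range over records with the geometric properties established above.

We bound the last sum one absorption at a time. There are at most $2k$ labels. There are at most $Cq$ choices for the start of the first piece, or for the joint if there is no piece. Each later piece has at most $K$ starting nodes, and after the last piece there are at most $C$ choices for the joint. So one absorption contributes a factor of at most
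\[
2k\cdot Cq\Big(1+\sum_{u\ge1}2W(2KW)^{u-1}\Big)\le Cq^2.
\]
The sum over records is thus at most $(Cq^2)^{2k}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Since $q=1+\Delta k^3$, we can choose $R\le C\log k$ with $R\ge12\lambda$ so that the bound in Lemma~\ref{lem:survival} is at most $(4B)^{-k}$. Each test has at most $qk\Delta^{R+2}\le k^C$ children, so there are at most $\exp(Ck\log k)$ tests in all. Define
\[
P(x)=\sum_{T\text{ of order less than }k}\val{T}^{\Lambda(T)}(x).
\]
Each summand is bounded by $B^k$ and depends on at most $k\Delta^{R+\rho+2}\le k^C$ coordinates. Expanding it in monomials gives the claimed bounds on $\deg P$ and $\|P\|_1$.

Sum Lemma~\ref{lem:identity} over all tests of order less than $k$. The terms $\val{T}$ of orders $1,\dots,k-1$ cancel. Taking the expectation over $x=\sigma_S$ and using Lemmas~\ref{lem:overflow} and~\ref{lem:survival}, we obtain
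\begin{align*}
\E\big|\val{T_0}-P\big|&\le\sum_{T\text{ of order }k}\E|\val{T}|+2B^k\sum_{T\ne T_0}\E[\mathrm{ov}_T]\\
&\le4^{-k}+\exp(Ck\log k)\,2^{-k^2/C}.
\end{align*}
This is at most $2^{-k}$ once $k$ is at least a constant $k_0$. For $2\le k<k_0$, use the polynomial constructed for $k_0$ and increase $C$.
\end{proof}

\section{A Regression Algorithm for Learning Deep Ferromagnets}

We learn the observed distribution one conditional probability at a time. For $S\subseteq[n]$, write $f_{i,S}=\E[X_i\mid X_S]$. This function takes values in $[-b,b]$, where $b=\tanh\beta$.

Let $\clip(z)$ be the point of $[-b,b]$ nearest to $z$, and put $\phi(z)=\int_0^z\clip(u)\,du$. We use the matching loss $\phi(z)-yz$ of \cite{AHW}. For $y=\pm1$ it is convex and $2$-Lipschitz in $z$. The parameters $\tau$, $\eta$ and $D$ are set in the proof of Theorem~\ref{thm:learn}.

\bigskip
\hrule
\smallskip
\noindent\textbf{Algorithm 1:} {\sc ScreenAndRegress}
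\smallskip
\hrule
\begin{enumerate}\itemsep0pt
\item Use half of the samples to estimate all covariances $\Cov(X_i,X_j)$. Let $S_i$ be the set of $j<i$ for which the estimate is at least $2\tau$. Abort if some $|S_i|$ exceeds $1/(h\tau)$.
\item For each $i$, consider the polynomials $P$ in $X_{S_i}$ with $\deg P\le D$ and $\|P\|_1\le e^D$. Find one, $P_i$, that minimizes the average of $\phi(P(X))-X_iP(X)$ over the other half of the samples, to within $\eta$.
\item Return the distribution $Q(x)=\prod_{i=1}^n\frac12\big(1+x_i\clip(P_i(x))\big)$.
\end{enumerate}
\hrule
\bigskip

Since $P_i$ depends only on $x_1,\dots,x_{i-1}$, the function $Q$ is a probability distribution, and it can be sampled one coordinate at a time. The following lemma justifies Step 1.

\begin{lemma}\label{lem:screen}
If $S\subseteq S'\subseteq[n]\setminus\{i\}$, then $\E(f_{i,S'}-f_{i,S})^2\le\sum_{j\in S'\setminus S}\Cov(X_i,X_j)$.
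\end{lemma}

\begin{proof}
Add the elements of $S'\setminus S$ one at a time. The increments of the conditional expectation are orthogonal. Suppose $j$ is added to a set $A$, and let $c=\Cov(X_i,X_j\mid X_A)$. The increment has conditional second moment $c^2/\Var(X_j\mid X_A)$. The ratio $c/\Var(X_j\mid X_A)$ is half the change in the conditional mean of $X_i$ when $X_j$ goes from $-1$ to $+1$, so it lies in $[0,1]$. The second moment is therefore at most $c$. Finally,
\[
\E[c]=\Cov(X_i,X_j)-\Cov\big(\E[X_i\mid X_A],\E[X_j\mid X_A]\big)\le\Cov(X_i,X_j)
\]
by monotonicity and the FKG inequality.
\end{proof}

\begin{theorem}\label{thm:learn}
For all $\Delta,\beta,h$ there are $\kappa>0$ and $\ell_0$ such that the following holds for every $\ell\ge\ell_0$, with $C=C(\Delta,\beta,h,\ell)$. Let $\mathcal P$ be the distribution of $n$ observed nodes of a $(\Delta,\beta,h)$-ferromagnet on an $(\ell,\kappa)$-treelike graph, and let $\epsilon,\delta\in(0,1/10)$. From
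\[
M=\big\lceil\exp\big(\log^C(1/\epsilon)\big)\log(n/\delta)\big\rceil
\]
samples, {\sc ScreenAndRegress} returns $Q$ with $\mathrm{KL}(\mathcal P\,\|\,Q)\le\epsilon n$ with probability at least $1-\delta$. It runs in time $\exp(O(\log^C(1/\epsilon)))\,n^2\log(n/\delta)$.
\end{theorem}

\begin{proof}
Let $\eta=\epsilon(1-b^2)/11$ and $k=\lceil\log_2(1/\eta)\rceil$. Let $D=k^C$ be the bound from Theorem~\ref{thm:degree}. Let $t\ge0$ be the least integer with $\theta^t/h\le\eta/2$, and set $\tau=\eta/(6\Delta^{t+1})$. Then $1/\tau=\mathrm{poly}(1/\epsilon)$.

With probability at least $1-\delta/2$, all covariance estimates are within $\tau$ of the truth, by Hoeffding's inequality. Assume this holds. Every $j\in S_i$ then has covariance at least $\tau$ with $X_i$, so $|S_i|\le1/(h\tau)$ by Lemma~\ref{lem:decay}(1) with $r=0$. Every other $j<i$ has covariance at most $3\tau$. Splitting these nodes according to whether they lie in $N_t(i)$, Lemmas~\ref{lem:screen} and~\ref{lem:decay}(1) give
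\begin{equation}\label{eq:screen}
\E\big(f_{i,[i-1]}-f_{i,S_i}\big)^2\le3\tau\Delta^{t+1}+\theta^t/h\le\eta.
\end{equation}

Fix $i$ and write $f=f_{i,S_i}$. For a function $g$ of $X_{S_i}$, let $\mathcal L(g)=\E[\phi(g)-X_ig]$. Conditioning on $X_{S_i}$ shows that
\[
\mathcal L(g)-\mathcal L(f)=\E\int_f^g(\clip(u)-f)\,du,
\]
and hence
\begin{equation}\label{eq:loss}
\tfrac12\E(\clip(g)-f)^2\le\mathcal L(g)-\mathcal L(f)\le2\E|g-f|.
\end{equation}
By Theorem~\ref{thm:degree}, some polynomial $P$ allowed in Step 2 has $\mathcal L(P)\le\mathcal L(f)+2\eta$.

Step 2 involves $F\le(1+|S_i|)^D=\exp(\mathrm{polylog}(1/\epsilon))$ monomials. We use the standard Rademacher bound for linear predictors with bounded $\ell_1$ norm and a Lipschitz loss \cite[Chapter 26]{SSBD}. With probability at least $1-\delta/2$, for all $i$ and all allowed polynomials, the empirical loss differs from $\mathcal L$ by
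\[
O\Big(e^D\sqrt{\log(Fn/\delta)/M}\Big).
\]
This is at most $\eta$ for the stated $M$. Then $\mathcal L(P_i)\le\mathcal L(f)+5\eta$, and \eqref{eq:loss} gives $\E(\clip(P_i)-f)^2\le10\eta$. The difference in \eqref{eq:screen} is orthogonal to all functions of $X_{S_i}$, so
\[
\E\big(\clip(P_i)-f_{i,[i-1]}\big)^2\le11\eta.
\]

The KL divergence between $\pm1$ variables with means $y$ and $y'$ is at most their $\chi^2$ divergence, which is $(y-y')^2/(1-y'^2)$. The chain rule now gives $\mathrm{KL}(\mathcal P\,\|\,Q)\le11\eta n/(1-b^2)=\epsilon n$.

Step 1 takes time $O(n^2M)$. Projected subgradient descent solves each of the $n$ convex problems in Step 2 in time $M\cdot\mathrm{poly}(F,e^D,1/\eta)$. This gives the stated running time.
\end{proof}

\begin{corollary}\label{cor:tv}
Under the hypotheses of Theorem~\ref{thm:learn}, one can find with probability at least $1-\delta$ a distribution $Q$ with $\|\mathcal P-Q\|_{\mathrm{TV}}\le\epsilon$, using $\exp(\log^C(n/\epsilon))\log(1/\delta)$ samples and time. The distribution $Q$ can be sampled and evaluated in time $\exp(\log^C(n/\epsilon))$.
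\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:learn} with $\epsilon^2/n$ in place of $\epsilon$, and use Pinsker's inequality.
\end{proof}

\begin{remark}[Arbitrary graphs in a stronger field]\label{rem:strong}
Suppose $e^{2h}>\Delta-1$. Inequality \eqref{eq:peierls} gives $\mu(-_\gamma)\le e^{-2h\ell}$ for every $\ell$-path, and at most $2(\Delta-1)^\ell$ such paths start at any node. Take $\kappa=\frac12(2h-\log(\Delta-1))$ and $r=\lceil C_1/\kappa\rceil$. Then $W\le2e^{-\kappa\ell}$, so the conclusion of Lemma~\ref{lem:weights} holds for large $\ell$ with no assumption on cycles. That lemma was the only use of the treelike condition. Hence, in this range of fields, Theorems~\ref{thm:degree} and~\ref{thm:learn} and Corollary~\ref{cor:tv} hold for every $\beta$ on every graph of maximum degree $\Delta$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHP}
M.~Aizenman, M.~Harel and R.~Peled.
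\newblock Exponential decay of correlations in the 2D random field Ising model.
\newblock {\em Journal of Statistical Physics}, 180, 2020.

\bibitem{AJ}
K.~Anand and M.~Jerrum.
\newblock Perfect sampling in infinite spin systems via strong spatial mixing.
\newblock {\em SIAM Journal on Computing}, 51, 2022.

\bibitem{AV}
A.~Anandkumar and R.~Valluvan.
\newblock Learning loopy graphical models with latent variables: Efficient methods and guarantees.
\newblock {\em The Annals of Statistics}, 41, 2013.

\bibitem{AHW}
P.~Auer, M.~Herbster and M.~Warmuth.
\newblock Exponentially many local minima for single neurons.
\newblock In {\em Advances in Neural Information Processing Systems}, 1995.

\bibitem{vdB}
J.~van den Berg.
\newblock A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet.
\newblock {\em Communications in Mathematical Physics}, 152, 1993.

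\bibitem{BB}
G.~Bresler and R.-D.~Buhai.
\newblock Learning restricted Boltzmann machines with sparse latent variables.
\newblock In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{BKM}
G.~Bresler, F.~Koehler and A.~Moitra.
\newblock Learning restricted Boltzmann machines via influence maximization.
\newblock In {\em STOC}, 2019. arXiv:1805.10262.

\bibitem{CGMV}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra and A.~Vasilyan.
\newblock Low-degree learning from localization schemes.
\newblock arXiv:2604.06109, 2026.

\bibitem{CMR}
L.~Chayes, J.~Machta and O.~Redner.
\newblock Graphical representations for Ising systems in external fields.
\newblock {\em Journal of Statistical Physics}, 93, 1998.

\bibitem{CGG}
M.~Cryan, L.~A.~Goldberg and P.~W.~Goldberg.
\newblock Evolutionary trees can be learned in polynomial time in the two-state general Markov model.
\newblock {\em SIAM Journal on Computing}, 31, 2001.

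\bibitem{ES}
R.~G.~Edwards and A.~D.~Sokal.
\newblock Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm.
\newblock {\em Physical Review D}, 38, 1988.

\bibitem{FYYZ}
W.~Feng, X.~Yang, Y.~Yu and Y.~Zhang.
\newblock Learning $\mathsf{AC}^0$ under locally sampleable graphical models.
\newblock arXiv:2607.08303, 2026.

\bibitem{FP}
R.~Fern\'andez and C.-E.~Pfister.
\newblock Global specifications and nonquasilocality of projections of Gibbs measures.
\newblock {\em The Annals of Probability}, 25, 1997.

\bibitem{FKG}
C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre.
\newblock Correlation inequalities on some partially ordered sets.
\newblock {\em Communications in Mathematical Physics}, 22, 1971.

\bibitem{Goel}
S.~Goel.
\newblock Learning restricted Boltzmann machines with arbitrary external fields.
\newblock arXiv:1906.06595, 2019.

\bibitem{GKK}
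S.~Goel, A.~Klivans and F.~Koehler.
\newblock From Boltzmann machines to neural networks and back again.
\newblock In {\em Advances in Neural Information Processing Systems}, 2020. arXiv:2007.12815.

\bibitem{GJ}
L.~A.~Goldberg and M.~Jerrum.
\newblock The complexity of ferromagnetic Ising with local fields.
\newblock {\em Combinatorics, Probability and Computing}, 16, 2007.

\bibitem{Griffiths}
R.~B.~Griffiths.
\newblock Correlations in Ising ferromagnets I, II.
\newblock {\em Journal of Mathematical Physics}, 8, 1967.

\bibitem{GHS}
R.~B.~Griffiths, C.~A.~Hurst and S.~Sherman.
\newblock Concavity of magnetization of an Ising ferromagnet in a positive external field.
\newblock {\em Journal of Mathematical Physics}, 11, 1970.

\bibitem{MMS}
A.~Moitra, E.~Mossel and C.~Sandon.
\newblock Learning to sample from censored Markov random fields.
\newblock In {\em Conference on Learning Theory}, 2021. arXiv:2101.06178.

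\bibitem{PL}
O.~Penrose and J.~L.~Lebowitz.
\newblock On the exponential decay of correlation functions.
\newblock {\em Communications in Mathematical Physics}, 39, 1974.

\bibitem{SSBD}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock {\em Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
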